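# How Far Can Kolmogorov-Arnold Attention Improve Ranking? Near-Optimal Bounds in Fixed Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang et al. (2025) evaluate an attention scoring function by its Maximum Ranking Distance (MRD), its error on the hardest ranking of $N$ neighbors. They compare linear, MLP and Kolmogorov-Arnold attention (KAA) on one input, where KAA has a parameter for every neighbor. We determine what these designs can achieve on their best inputs with fewer parameters, for fixed input dimension $d\ge2$ and fixed depth. With ties broken at random, $\mathrm{MRD}^2=\frac16(N^3-N)(1-\rho)$, where $\rho$ is the Spearman correlation guaranteed against every target. For spline KAA of bounded degree with $L$ layers and $p$ parameters, where $p$ lies between a constant and $N$, the best $\rho$ is within a factor $O(\log N)$ of

$$\min\Big\{p^{(L+1)/2}\,N^{-\frac12-\frac1{2d}},\ \sqrt{p/N}\Big\}.$$

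The same law holds for fully connected ReLU MLPs with $2L-1$ or $2L$ hidden layers. For linear scoring with $d\ge3$, the best $\rho$ is $\Theta(N^{-\frac12-\frac1{2(d-1)}})$. Thus, at fixed network size, nonlinearity is worth one extra input dimension, up to a factor $O(\sqrt{\log N})$.

## 1 Introduction

An attentive graph neural network scores the neighbors of a node and aggregates them accordingly. Brody et al. (2022) asked which neighbor a scoring function can place first. Fang et al. (2025) extended the question to the whole ranking through MRD. On a circulant input with $N=d^2$ rows, they found that a single spline layer with $d^2$ coefficients makes no error, while linear and two-layer MLP scoring make large errors.

In that comparison KAA can store one value per neighbor. A hub node or a graph transformer may have many more neighbors than scoring parameters, and two questions then arise. How much can a scoring function gain over random guessing, even on the input that suits it best? Does KAA gain more than an MLP with the same budget?

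We answer both in fixed dimension. Random targets cannot settle them, because a random target has correlation of order $N^{-1/2}$ with any given ranking or its reverse. The hardest targets have polynomially smaller correlation, and we build them with tools from geometric discrepancy. For the matching constructions, we use a large group of tied nodes to turn a threshold on the scores into a large jump in the ranks.

Our contributions are as follows. Throughout, the dimension $d\ge2$, the depth and the spline degree are fixed.

- We determine the best guaranteed correlation of KAA and of ReLU MLPs within a factor $O(\log N)$, for every budget from a constant up to $N$. The limits hold on every input.
- We show that single-layer KAA and two-layer MLPs have the same optimum up to logarithms. With an equal number $L\ge2$ of nonlinear layers, KAA is polynomially better for a range of budgets. Doubling the depth of the MLP removes the gap.
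- We determine the optimum of linear scoring within a constant factor for $d\ge3$. No fixed-size network built from arithmetic, comparisons and exponentials beats linear scoring with one more input coordinate by more than $O(\sqrt{\log N})$.

## 2 Related Work

### 2.1 Expressive Power of Scoring Functions

The closest work is Fang et al. (2025). Their proofs evaluate a least-squares version of MRD, in which scores must approximate the ranks numerically. We use their main definition, in which only the order of the scores matters, and we optimize over inputs.

Cover (1967) counted the orderings induced by linear scores. Bogomolnaia and Laslier (2007) and Rozonoyer et al. (2026) bound the dimension needed to represent rankings exactly. Thorburn et al. (2022) study the expected error of Euclidean preference models on a random ranking. Wang et al. (2025) give conversions between Kolmogorov-Arnold networks (KANs) and MLPs. We are not aware of an earlier determination of the optimal worst-case rank correlation for any of these families.

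### 2.2 Geometric Discrepancy

Halfspaces on $N$ points in $\mathbb R^d$ have worst-case discrepancy $\Theta(N^{1/2-1/(2d)})$ (Alexander, 1990; Matoušek, 1995). Matoušek et al. (1993) obtain this exponent for general ranges, with an extra $\sqrt{\log N}$, by coloring a low-crossing matching at random. Smirnov (2026) removes that factor for triangles.

We borrow the matching argument, the reweighting of Chazelle and Welzl (1989), and the Fourier method of Beck (see Matoušek, 1999). We also use layerwise sign counting (Bartlett et al., 1998) and composed zigzags (Telgarsky, 2016). What we add is the passage to rankings and the joint dependence on size and depth.

## 3 Preliminary

**Scoring Functions.** Fix a central node. The aligned representations of its neighbors are the rows $x_1,\dots,x_N$ of a matrix $\mathbf P\in\mathbb R^{N\times d}$, and rows may repeat. A function $s$ gives the scores $s_i=s(x_i)$. We consider three families.

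- *Linear:* $s(x)=\langle w,x\rangle$.
- *MLP:* a fully connected ReLU network with $H$ hidden layers and an affine output. All weights and biases count as parameters.
- *KAA:* a KAN (Liu et al., 2024) with $L$ layers of arbitrary widths. Each node sums its incoming edges, and each edge applies a piecewise polynomial of degree at most $\kappa$, where $\kappa\ge1$. An edge with $J$ pieces counts as $J+\kappa$ parameters, its number of B-spline coefficients. Pieces are closed on the right. We allow learned knots and discontinuities.

**Rankings and Ties.** A target ranking is described by its centered rank vector $r$, a permutation of $(i-\frac{N+1}2)_{i\le N}$. Put $T=\|r\|_2^2=(N^3-N)/12$. The ranking distance RD is the Euclidean distance between rank vectors.

We break ties uniformly at random and average $\mathrm{RD}^2$. The expected centered rank of node $i$ is

$$\mu_i(s)=\tfrac12\sum_j\operatorname{sgn}(s_i-s_j),$$

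so the expected squared distance to $r$ is $2T-2\langle r,\mu(s)\rangle$.

**Constants.** Unless stated otherwise, $c,C,p_0>0$ depend only on $d$, the depth and $\kappa$. We assume that $N$ is sufficiently large in terms of these.

## 4 Methodology

### 4.1 Measuring the Gain over Random Guessing

**Definition 1 (Guaranteed Correlation).** For a family $\mathcal S$ of scoring functions,

$$\rho(\mathcal S,\mathbf P)=\min_r\max_{s\in\mathcal S}\frac{\langle r,\mu(s)\rangle}{T}.$$

The MRD of Fang et al. is then

$$\mathrm{MRD}(\mathcal S,\mathbf P)=\sqrt{2T\,(1-\rho(\mathcal S,\mathbf P))}.$$

Random guessing has $\rho=0$. Our three families are closed under negation, so $0\le\rho\le1$, and their relative reduction of MRD lies between $\rho/2$ and $\rho$. An upper bound on $\rho$ is a lower bound on MRD.

**Definition 2 (Optimal Correlation).** We write $\rho_{\rm LT}(N,d)$, $\rho_{\rm MLP}(N,d,p,H)$ and $\rho_{\rm KAA}(N,d,p,L)$ for the maximum of $\rho$ over all inputs $\mathbf P$. In the last two cases we also maximize over architectures of the given depth with at most $p$ parameters.

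The input and the architecture are chosen before the target, and the parameters after it. The rate that governs the nonlinear families is

$$R_L(N,p)=\min\Big\{p^{(L+1)/2}N^{-\frac12-\frac1{2d}},\ \sqrt{p/N}\Big\}.$$

### 4.2 Comparison of Expressive Power

**Linear Transformation-Based Attention.** Adding a constant to all scores changes no rank. As a result, linear rankings behave like halfspaces in one dimension fewer.

**Proposition 1.** *For fixed $d\ge3$,*

$$c\,N^{-\frac12-\frac1{2(d-1)}}\le\rho_{\rm LT}(N,d)\le C\,N^{-\frac12-\frac1{2(d-1)}}.$$

The proof is in Appendix A.3.

**MLP-Based Attention.** Two adjacent hidden layers pay for the product of their widths, so only every second layer raises the rate.

**Proposition 2.** *Fix $d\ge2$ and $H\ge1$, and let $L=\lceil H/2\rceil$. For $p_0\le p\le N$,*

$$\frac{c\,R_L(N,p)}{\log N}\le\rho_{\rm MLP}(N,d,p,H)\le C\,R_L(N,p)\log N.$$

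**Kolmogorov-Arnold Attention.** Each spline layer can multiply the number of oscillations by about $p$.

**Proposition 3.** *Fix $d\ge2$, $L\ge1$ and $\kappa\ge1$. For $p_0\le p\le N$,*

$$\frac{c\,R_L(N,p)}{\log N}\le\rho_{\rm KAA}(N,d,p,L)\le C\,R_L(N,p)\log N.$$

*The lower bound is attained with widths $[d,1,\dots,1]$ and continuous piecewise-linear splines on a fixed uniform grid.*

Appendices A.4 and A.5 prove both propositions. In particular, learned knots, higher fixed degrees and wider layers improve the optimum by at most $O(\log^2N)$. The propositions immediately give the following comparison.

**Theorem 1 (Equal Budgets).** *Fix $d\ge2$, $L\ge1$ and $\kappa\ge1$, and let $p_0\le p\le N$. Up to factors $O(\log^2N)$:*

1. *$\rho_{\rm KAA}(N,d,p,L)$ equals $\rho_{\rm MLP}(N,d,p,H)$ for $H\in\{2L-1,2L\}$.*
2. *If $p\le N^{1/(dL)}$, then $\rho_{\rm KAA}(N,d,p,L)$ equals $p^{\lfloor L/2\rfloor/2}\,\rho_{\rm MLP}(N,d,p,L)$.*

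The case $L=1$, $H=1$ limits how far the comparison of Fang et al. can be strengthened: after optimizing inputs, their two kinds of architecture are nearly equal. For $L\ge2$ and $p=\lfloor N^{1/(dL)}\rfloor$, there is an input on which KAA polynomially beats every MLP with the same budget and $L$ hidden layers.

For networks of fixed size, the limit extends beyond splines. Call a family $\{s_\theta\}$ *definable* if $s_\theta(x)>t$ is expressed by one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$. This covers any fixed architecture using ReLU, SiLU, splines or Gaussian radial bases.

**Theorem 2 (Fixed Size).** *Fix $d\ge2$.*

1. *For every fixed definable family $\mathcal S$ on $\mathbb R^d$ and every input $\mathbf P$,*
$$\rho(\mathcal S,\mathbf P)\le C_{\mathcal S}\sqrt{\log N}\;\rho_{\rm LT}(N,d+1).$$
2. *The family $\langle w,x\rangle+\lambda\,\mathrm{ReLU}(-\langle e_1,x\rangle)$ has an input on which $\rho\ge c\,\rho_{\rm LT}(N,d+1)$.*

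One hinge therefore supplies the entire gain in the exponent. The proof is in Appendix A.6.

For $d\ge3$, the width-$d$ MLP of Fang et al. contains this hinge family. Their zero-order KAA, with its knots fixed, has $\rho=O(N^{-2})$ on every input (Appendix A.6). For fixed $d\ge3$ and large $N$, their three specific scorers thus rank as MLP first, linear second and KAA last, each on its best input. This is consistent with their result, which takes $N=d^2$.

## 5 Conclusion and Outlook

In fixed dimension and depth, we have determined the best MRD gain of linear scoring up to constants, and that of MLP and KAA scoring up to logarithms. The advantage of KAA at equal budgets comes from composing spline layers and is absent, up to logarithms, for a single layer.

The results are asymptotic, concern one central node, and place no bound on the weights. We report no experiments. Our extremal inputs are designed, with at least half of the nodes sharing one representation, so typical inputs may do worse. We do not determine the logarithmic factors or the dependence on a growing $d$.

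## A Extra Materials for Section 4

### A.1 Setup and Cited Results

A set *separates* a pair if it contains exactly one of its members. A collection of sets cuts the nodes into *classes* with identical membership. We use the following results.

**(F1) Polynomials** (Warren, 1968; Pollack and Roy, 1993; Milnor, 1964). Any $M$ real polynomials of degree at most $D\ge1$ in $n$ variables have at most $(C_0D(M+1))^n$ sign vectors in $\{-,0,+\}^M$, with $C_0$ absolute. Their common zero set has at most $D(2D-1)^{n-1}$ connected components.

**(F2) Packing** (Haussler, 1995; Matoušek, 1999, §5.3). Suppose a set system on $U$ points has $O(m^q)$ traces on every $m$ points, for a fixed $q>1$. Then any subfamily with pairwise symmetric differences larger than $\delta U$, $0<\delta\le1$, has $O(\delta^{-q})$ members.

**(F3) Partial coloring** (Lovett and Meka, 2015, with compactness). Let $z\in[-1,1]^n$, $v_j\in\mathbb R^n$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le n/16$. Some $z'\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle z'-z,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.

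**(F4) Selecting characters** (a weak form of Guédon et al., 2008, Theorem 3). Among any $2\nu$ orthonormal functions of modulus at most 1 on a probability space, there are $\nu$ such that $\|\sum a_i\chi_i\|_{L^1}\ge c\|a\|_2/\log(2\nu)$ for all coefficients $a$. Here $c$ is absolute.

**(F5) Definable sets** (Wilkie, 1996; Aschenbrenner et al., 2016, Theorem 1.1). A family of sets defined over $(\mathbb R,+,\cdot,<,\exp)$ by one formula with $q$ parameter variables has $O(m^q)$ traces on $m$ points.

**(F6) Matchings** (Chazelle and Welzl, 1989; Matoušek, 1999, §5.4). Suppose any $m$ members of $\mathcal F$ cut $N$ points into $O(m^d)$ classes, with $d\ge2$. Then there are $\lfloor N/2\rfloor$ disjoint pairs, of which each member separates $O(N^{1-1/d}+\log|\mathcal F|)$.

### A.2 Reference Nodes and Square Waves

Our constructions have $n$ *active* nodes and $B=N-n$ *reference* nodes. Given a target $r$, let $\bar r$ be its mean on the reference nodes, and put $a_i=r_i-\bar r$ for active $i$. These numbers are pairwise at least 1 apart. Pairing the largest with the smallest, and so on, gives

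$$\sum_i|a_i|\ge\lfloor n^2/4\rfloor.\tag{1}$$

**Lemma 1.** *Let $\mathcal S$ be closed under negation. Fix active scores $s_i$. Suppose that, for every $\tau\in\mathbb R$, some $s^\tau\in\mathcal S$ has these active scores and gives all reference nodes the score $\tau$. Then, for every $\tau$,*

$$\max_{s\in\mathcal S}\langle r,\mu(s)\rangle\ge\frac B4\Big|\sum_ia_i\operatorname{sgn}(s_i-\tau)\Big|.$$

*Proof.* We have $\langle r,\mu(s)\rangle=\frac12\sum_{i<j}(r_i-r_j)\operatorname{sgn}(s_i-s_j)$. Hence

$$f(\tau):=\langle r,\mu(s^\tau)\rangle=f_0+\frac B2\sum_ia_i\operatorname{sgn}(s_i-\tau),$$

where $f_0$ does not depend on $\tau$. The number $f_0$ is the average of $f$ at a very large and a very negative argument. Closure under negation bounds $|f|$ by the maximum in the statement. So $|f(\tau)-f_0|$ is at most twice that maximum. ∎

Next, fix integers $G,h\ge1$ and a real $\ell>0$, and put $M=\lceil\ell\rceil$. A *label* is a pair

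$$i=(b,y)\in\{0,\dots,G-1\}^d\times\{0,\dots,h-1\}^d.$$

Choose $w\in[0,1]^d$ and all $\theta_{k,j}\in[0,2\ell]$ independently and uniformly. Define

$$u_i=\langle w,y\rangle+\sum_{k=2}^d\theta_{k,b_k},\qquad \chi_i(\omega,\vartheta)=\exp\Big(\mathrm i\langle\omega,y\rangle+\mathrm i\sum_{k=2}^d\vartheta_{k,b_k}\Big).$$

The $\chi_i$ are characters of a torus, which we equip with uniform probability measure. Distinct labels with the same $b_1$ give distinct, hence orthonormal, characters.

**Lemma 2.** *Let $I$ be a set of labels with the same $b_1$, let $a\in\mathbb R^I$, and put*

$$F(t)=\sum_{i\in I}a_i\operatorname{sgn}\cos\big(\pi(u_i+t)/\ell\big).$$

*Then*

$$\mathbb E\max_t|F(t)|^2\ge\frac{c\|a\|_2^2}{M},\qquad \mathbb E\max_t|F(t)|\ge\frac c{\sqrt M}\Big\|\sum_{i\in I}a_i\chi_i\Big\|_{L^1}.$$

*Proof.* For odd $j$, the $j$-th Fourier coefficient of $\operatorname{sgn}\cos$ has modulus $2/(\pi|j|)$. Let $\mathcal J$ consist of the first $M$ odd integers $j\ge2\ell$. All are at most $4M$. With $E_j=\sum_ia_ie^{\mathrm i\pi ju_i/\ell}$, Parseval's identity on $[0,2\ell]$ and Cauchy-Schwarz give

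$$\max_t|F(t)|\ge\frac1{2\pi\sqrt M}\Big(\frac1M\sum_{j\in\mathcal J}|E_j|^2\Big)^{1/2}\ge\frac1{2\pi\sqrt M}\cdot\frac1M\sum_{j\in\mathcal J}|E_j|.$$

Now $E_j$ is the value of $\sum a_i\chi_i$ at $\omega=\pi jw/\ell$ and $\vartheta=\pi j\theta/\ell$. Modulo $2\pi$, the vector $\vartheta$ is uniform. Each $\omega_k$ is uniform on an interval of length at least $2\pi$, so its density modulo $2\pi$ is at least half the uniform density. Therefore

$$\mathbb E|E_j|^2\ge2^{-d}\|a\|_2^2,\qquad \mathbb E|E_j|\ge2^{-d}\Big\|\sum a_i\chi_i\Big\|_{L^1}.$$

Both claims follow. ∎

When $\ell=2dh$, the square wave reduces to a few thresholds. For $t\in[0,2\ell]$ we have $0\le u_i+t\le(2d+\frac12)\ell$. On this interval,

$$\operatorname{sgn}\cos(\pi z/\ell)=\sum_{j=0}^{2d}(-1)^{j+1}\operatorname{sgn}\big(z-(j+\tfrac12)\ell\big).$$

Writing $D(\tau)=\sum_{i\in I}a_i\operatorname{sgn}(u_i-\tau)$, we obtain

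$$\max_t|F(t)|\le(2d+1)\max_\tau|D(\tau)|.\tag{2}$$

Take $G=1$, $h=\lceil N^{1/d}\rceil$, and any $n=\lfloor N/2\rfloor$ distinct points $y_i\in\{0,\dots,h-1\}^d$. By (1), $\|a\|_2\ge cN^{3/2}$. Lemma 2 and (2) show that every target admits $w$ and $\tau$ with

$$\Big|\sum_ia_i\operatorname{sgn}(\langle w,y_i\rangle-\tau)\Big|\ge cN^{\frac32-\frac1{2d}}.\tag{3}$$

This special case is a form of the classical halfspace lower bound.

### A.3 Details for Linear Transformation-Based Attention

*Proof of Proposition 1.* Put $q=d-1\ge2$.

**Construction.** Use (3) in dimension $q$. Place the active nodes at $(y_i,0)$ and the reference nodes at $e_d$. The last weight sets the reference score freely. Lemma 1 gives

$$\rho\ge cN\cdot N^{\frac32-\frac1{2q}}/T\ge c'N^{-\frac12-\frac1{2q}}.$$

**Limit.** Fix any input. Pair the nodes arbitrarily, giving a leftover node the centered rank 0. Assign the positive centered ranks $\alpha_e\le N/2$ to the pairs $e=(i,j)$. A sign $z_e$ determines $r_i=z_e\alpha_e$ and $r_j=-z_e\alpha_e$. With $\mu(w)$ the expected ranks under weights $w$,

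$$\langle r,\mu(w)\rangle=N^2\sum_ez_ef_w(e),\qquad f_w(e)=\frac{\alpha_e(\mu_i(w)-\mu_j(w))}{N^2}\in[-\tfrac12,\tfrac12].$$

It suffices to find signs with $|\langle z,f_w\rangle|\le CN^{1/2-1/(2q)}$ for all $w$.

We first construct nets for the restriction of the $f_w$ to any $n$ pairs. Let $Y$ be the set of their $2n$ nodes. On $Y\times[N]\times\{\pm1\}$ consider the sets

$$A_w=\{(i,j,\eta):\eta\langle w,x_i-x_j\rangle>0\}.$$

Any $m$ linear forms on $\mathbb R^d$ have $O(m^q)$ sign vectors, so (F2) applies.

For two weight vectors $w,w'$, let $k_i\le N$ count the $j$ for which $\langle w,x_i-x_j\rangle$ and $\langle w',x_i-x_j\rangle$ differ in sign. Then $|\mu_i(w)-\mu_i(w')|\le k_i$. On the chosen pairs,

$$\|f_w-f_{w'}\|_2^2\le\frac1{2N^2}\sum_{i\in Y}k_i^2\le\frac{|A_w\triangle A_{w'}|}{2N}.$$

The ground set has $4nN$ points. Thus for each $k\ge0$ there is a net $\mathcal N_k$ of at most $C_12^{kq}$ restricted vectors, within squared distance $2^{-k}n$ of every restricted $f_w$. There are finitely many such vectors, so $\mathcal N_k$ contains all of them for large $k$.

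Suppose $n\ge32C_1$, and let $k_0$ be the largest integer with $C_12^{k_0q}\le n/32$. Apply (F3) to the following vectors:

- the members of $\mathcal N_{k_0}$, with $\lambda=0$;
- for each $j\ge1$, the difference between each member of $\mathcal N_{k_0+j}$ and a nearest member of $\mathcal N_{k_0+j-1}$, with $\lambda=A\sqrt j$.

Only finitely many differences are nonzero. Choose the constant $A$ so that $\sum_{j\ge1}2^{jq}e^{-A^2j/16}\le1$. The hypothesis of (F3) then holds. At least half of the $n$ coordinates become $\pm1$, and by telescoping every $\langle z,f_w\rangle$ changes by at most

$$\sum_{j\ge1}A\sqrt j\,\big(2^{-(k_0+j-1)}n\big)^{1/2}\le Cn^{\frac12-\frac1{2q}}.$$

Start from $z=0$ and repeat this step on the coordinates that are not yet $\pm1$. Once fewer than $32C_1$ remain, round them arbitrarily. Since $q\ge2$, the changes form a geometric series with sum at most $CN^{1/2-1/(2q)}$. ∎

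### A.4 Details for the Limits of MLP-Based and Kolmogorov-Arnold Attention

Fix a family and an input. Let $\mathcal F$ consist of all sets $\{i:s_i>t\}$ with $s\in\mathcal S$ and $t\in\mathbb R$. Because there are finitely many nodes, $\mathcal F$ also contains the sets $\{i:s_i\ge t\}$.

**Lemma 3.** *Suppose there are $\lfloor N/2\rfloor$ disjoint pairs, of which each member of $\mathcal F$ separates at most $K$. Then*

$$\rho(\mathcal S,\mathbf P)\le C\sqrt{K\log(4|\mathcal F|)}\,/N.$$

*Proof.* Give each pair two opposite centered ranks, in independent random orientations. Give a leftover node the rank 0. For $A\in\mathcal F$, the quantity $\langle r,\mathbf 1_A\rangle$ is a sum of at most $K$ independent symmetric terms bounded by $N/2$. By Hoeffding's inequality and a union bound, some target has

$$|\langle r,\mathbf 1_A\rangle|\le\tfrac N2\sqrt{2K\log(4|\mathcal F|)}\quad\text{for all }A\in\mathcal F.$$

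Finally, $\langle r,\mathbf 1\rangle=0$ and

$$\mu(s)=\tfrac12\sum_j\big(\mathbf 1_{\{s>s_j\}}+\mathbf 1_{\{s\ge s_j\}}-\mathbf 1\big).$$

Hence $\langle r,\mu(s)\rangle\le N\max_A|\langle r,\mathbf 1_A\rangle|$. Divide by $T$. ∎

Now consider a KAA or an MLP with at most $p\le N$ parameters. Deciding whether $s(x)>t$ proceeds in rounds. In round $l$, values computed so far are compared with the $\beta_l$ knots of layer $l$, where each ReLU has one knot. A last round compares the score with $t$.

Given the outcomes of earlier rounds, each comparison tests the sign of a polynomial. Its degree is bounded in terms of the depth and $\kappa$, both in $x$ and in the parameters.

Put $\Delta=\prod_l(1+\beta_l)$. For KAA, $\Delta\le p^L$. For an MLP, $\beta_l$ is the width of layer $l$, so $\beta_l\le p$ and $\beta_l\beta_{l+1}\le p$. In both cases

$$\Delta\le Cp^L,\tag{4}$$

where $L=\lceil H/2\rceil$ for the MLP.

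The coefficients, knots and threshold amount to at most $Cp$ real variables. Across all inputs, each round has at most $Np$ tests. Applying (F1) in parameter space, one round at a time, gives

$$\log(4|\mathcal F|)\le Cp\log N.\tag{5}$$

Counting in input space requires more care. Applying (F1) to $m$ networks round by round would lose a factor $m^d$ in every round. The next lemma loses it only once.

**Lemma 4.** *Any $m\ge1$ members of $\mathcal F$ cut the nodes into at most $C(m\Delta)^d$ classes.*

*Proof.* Choose a network and a threshold for each member. Raise all knots and thresholds slightly, keeping the polynomial pieces. This changes no computed value or membership at the inputs, and ensures that no test met by an input vanishes there.

Regard each network as a finite decision tree, and treat tests at different positions in the trees as distinct. Give each test $g$ a number $\varepsilon_g>0$, smaller than $|g(x_i)|$ for every input that meets it. Choose these numbers so that no $d+1$ equations $g=\pm\varepsilon_g$, for distinct tests, have a common solution. Almost every choice works, since a polynomial image of $\mathbb R^d$ in $\mathbb R^{d+1}$ has measure zero.

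For an input $x$, define

$$W(x)=\{y\in\mathbb R^d:\operatorname{sgn}(g(x))\,g(y)\ge\varepsilon_g\text{ for every test }g\text{ met by }x\}.$$

This closed set contains $x$, and all its points follow the same $m$ paths as $x$. Choose $y\in W(x)$ with as many tight constraints as possible. There are at most $d$ of them. Let $V$ be the variety given by their equations, with $V=\mathbb R^d$ if there are none.

By maximality, all other constraints are strict on $V\cap W(x)$. This set is therefore both open and closed in $V$, so it contains a connected component of $V$. That component determines the class of $x$. By (F1), each $V$ has at most $C$ components.

It remains to count the possible varieties. The tight tests belong to at most $d$ networks, which can be chosen in at most $m^d$ ways. In these networks, record the signs of $g$, $g-\varepsilon_g$ and $g+\varepsilon_g$ at $y$, for every test along its paths. This record determines $V$.

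Given the earlier part of the record, round $l$ involves at most $3d\beta_l$ fixed polynomials in $d$ variables. By (F1), it has at most $C(1+\beta_l)^d$ outcomes. The last round has at most $C$ outcomes. There are thus at most $C\Delta^d$ records for each choice of networks. ∎

*Proof of the upper bounds in Propositions 2 and 3.* Give the members of $\mathcal F$ arbitrary positive weights. Among any $n\ge2$ nodes, let $\delta$ be the least fraction of the total weight that separates a pair.

If $\delta>0$, sample $m=\lceil2\log N/\delta\rceil$ members according to the weights. Since $\binom n2e^{-\delta m}<1$, some sample separates all pairs. Lemma 4 gives $n\le C(m\Delta)^d$, and so

$$\delta\le\delta_n:=C\Delta n^{-1/d}\log N.$$

Start with unit weights. Repeatedly remove such a pair and double the weights of the sets that separate it. If some set separates $K$ of the removed pairs, comparing its final weight with the total gives

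$$2^K\le|\mathcal F|\exp\Big(\sum_{n\le N}\delta_n\Big).$$

By (4), (5) and $d\ge2$, we get $K\le Cp^LN^{1-1/d}\log N$. Also $K\le N$. Lemma 3 and (5) now give $\rho\le CR_L(N,p)\log N$. ∎

### A.5 Details for the Constructions

*Proof of the lower bound in Proposition 3.* Use widths $[d,1,\dots,1]$ and continuous piecewise-linear splines with knots $j/J$ on $[0,1]$, where $J=4G$. Take the largest $G$ with $(d+L-1)(4G+\kappa)\le p$. For suitable $p_0$, we have $G\ge cp$ and $2d\le G\le N/4$. Set

$$\nu=\Big\lfloor\frac N{2G}\Big\rfloor,\qquad h=\Big\lceil\frac{N^{1/d}}G\Big\rceil,\qquad Q=(2G)^{L-1},\qquad \ell=\frac{2dh}Q.$$

**The input.** For each value $g\in\{0,\dots,G-1\}$ of $b_1$, there are $G^{d-1}h^d\ge2\nu$ labels. By (F4), we can choose a set $I_g$ of $\nu$ of them such that

$$\Big\|\sum_{i\in I_g}a_i\chi_i\Big\|_{L^1}\ge\frac{c}{\log N}\Big(\sum_{i\in I_g}a_i^2\Big)^{1/2}\quad\text{for all }a.$$

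These are the active nodes. Their number $n=G\nu$ lies in $[N/4,N/2]$. Place the node with label $(b,y)$ at the point whose $k$-th coordinate is $(2b_k+y_k/h)/J$. Place all reference nodes at $(1,\dots,1)$.

The intervals $[2j/J,(2j+1)/J]$, $0\le j<G$, are disjoint and avoid 1. A first-layer spline can be any affine function on each of them and take any value at 1. The first layer can therefore output

$$\lambda(u_i+t_g)\quad\text{at each }i\in I_g,$$

for arbitrary $\lambda,w,\theta$ and $t_0,\dots,t_{G-1}$, together with any value at the reference nodes.

**Choosing $w$ and $\theta$.** Fix a target, and let $F_g$ be the function in Lemma 2 for $I_g$. Sum the second inequality of that lemma over $g$, and apply Cauchy-Schwarz within each $I_g$. By (1), some common choice of $w,\theta$ satisfies

$$\Sigma:=\sum_g\max_t|F_g(t)|\ge\frac{c\sum_i|a_i|}{\sqrt{\nu M}\log N}\ge\frac{c'N^2}{\sqrt{\nu M}\log N}.\tag{6}$$

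We now find active scores and a threshold for which the sum in Lemma 1 has modulus at least $c\Sigma$.

**One layer.** Here $\ell=2dh$. Let $D_g(\tau)=\sum_{i\in I_g}a_i\operatorname{sgn}(u_i-\tau)$. Its values at $+\infty$ and $-\infty$ are opposite, so

$$\max|D_g|\le\max D_g-\min D_g.$$

Choose the $\tau_g$ to be all maximizers or all minimizers, whichever gives the sum of larger modulus. By (2),

$$\Big|\sum_gD_g(\tau_g)\Big|\ge\frac{\Sigma}{2(2d+1)}.$$

Use the scores $s_i=u_i-\tau_g$ on $I_g$, and the threshold 0. The reference score is free, as Lemma 1 requires.

**Several layers.** For $L\ge2$ we have $Q\ge4d$. Hence, for $t_g\in[0,2\ell]$,

$$0\le u_i+t_g\le dh+2d\ell\le Q\ell.$$

Let the first layer output $(u_i+t_g)/(2Q\ell)\in[0,\frac12]$ on $I_g$, and 1 on the reference nodes.

In each later layer use a spline $Z$ with $Z(1)=1$ whose values at the knots $0,1/J,\dots,1/2$ alternate $0,\frac12,0,\dots$. On $[0,\frac12]$, the $(L-1)$-fold composition of $Z$ is a zigzag with $Q$ equal monotone pieces. The resulting scores satisfy

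$$\operatorname{sgn}(s_i-\tfrac14)=-\operatorname{sgn}\cos\big(\pi(u_i+t_g)/\ell\big).$$

Since $F_g(t+\ell)=-F_g(t)$, we can choose each $t_g$ so that $-F_g(t_g)=\max|F_g|$. Then

$$\sum_ia_i\operatorname{sgn}(s_i-\tfrac14)=\Sigma.$$

Changing the last spline's value at 1 sets the reference score freely and leaves the active scores unchanged.

**The rate.** In both cases, Lemma 1 and (6) give $\rho\ge c/(\sqrt{\nu M}\log N)$. Moreover,

$$\nu\le N/G,\qquad M\le1+\ell\le1+2d+2dN^{1/d}/G^L.$$

Therefore

$$\rho\ge\frac c{\log N}\sqrt{\frac GN}\,\min\Big\{1,\frac{G^L}{N^{1/d}}\Big\}^{1/2}=\frac{c\,R_L(N,G)}{\log N}.$$

Since $G\ge cp$, the bound follows. ∎

*Proof of the lower bound in Proposition 2.* On $[0,1]$, each spline above is an affine combination of the functions $\mathrm{ReLU}(x-j/J)$, $0\le j<J$. Replace each KAN layer by a hidden layer of at most $dJ$ such units. Between consecutive layers, insert one ReLU unit to compute the required affine combination. Its activation acts as the identity, because all intermediate values used above lie in $[0,1]$.

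This fully connected network has $2L-1$ hidden layers and $O(G)$ parameters. For $H=2L$, append one more unit with a sufficiently large bias, and subtract that bias at the output. Taking $G$ to be a small constant multiple of $p$ completes the proof. ∎

### A.6 Details for Networks of Fixed Size

*Proof of Theorem 2.* By Proposition 1, $\rho_{\rm LT}(N,d+1)=\Theta(N^{-1/2-1/(2d)})$.

For part 1, apply (F5) to the formula $s_\theta(x)>t$ in two ways. With $(\theta,t)$ as parameters, it gives $|\mathcal F|\le N^{O(1)}$. With $x$ as the parameter, it shows that $m$ members of $\mathcal F$ create $O(m^d)$ classes. By (F6), Lemma 3 applies with $K=O(N^{1-1/d})$, and gives $\rho\le C_{\mathcal S}N^{-1/2-1/(2d)}\sqrt{\log N}$.

For part 2, place the active nodes at the points $y_i$ in (3) and the reference nodes at $-e_1$. The hinge vanishes on the active nodes, and $\lambda$ sets the reference score freely. Lemma 1 and (3) give $\rho\ge cN^{-1/2-1/(2d)}$. ∎

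**The scorers of Fang et al.** The identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ shows that three bias-free units contain the hinge family.

Their zero-order KAA has $d$ fixed, disjoint indicator functions per coordinate. The nodes thus fall into at most $(d+1)^d$ classes on which every score is constant. Pair nodes within classes and give each pair opposite centered ranks, reserving the middle ranks for the $v\le(d+1)^d$ leftover nodes. The pairs contribute zero to $\langle r,\mu(s)\rangle$, and the leftover nodes contribute at most $v^2N/4$. Hence $\rho=O(N^{-2})$ for fixed $d$.
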